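# The Cost of Choosing Rollouts with an Acquisition Function in Active Pick-to-Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Pick-to-Learn calibrates a reachable set by repeatedly rolling out the highest-scoring state of an unlabeled pool. The score may depend on earlier rollouts but not on the rest of the pool, which is why the procedure is a compression scheme. We ask how many rollouts this restriction costs when the score is designed as well as possible. Suppose that the true set lies in a known family, and that a learner who inspects all $n$ pool states can label them with $k$ rollouts. For $(\ln n)^2\le k\le n$, we prove that the best randomized score needs $\exp(\Theta(\sqrt{\ln n\,\ln k}))$ rollouts in the worst case. The cost can therefore exceed every polynomial in $k$ and $\ln n$, yet it is $n^{o(1)}$ whenever $k$ is. We also show that scoring small batches of states reduces the cost to a polynomial in $k$. All of our algorithms retain the Pick-to-Learn generalization bound.

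## I. INTRODUCTION

A learned reachable set must be checked against the system before it can be trusted, and each check costs a rollout. Deglurkar, Smith, Li, and Tomlin [1] propose to choose these rollouts actively. They draw a pool of unlabeled states, rank it with an acquisition function, roll out the top state, and repeat. Since deleting states that were never picked does not change the run, the procedure fits the Pick-to-Learn framework [2] and its compression theory [3].

This design rests on the view, taken in [1, Sec. IV-B], that maximizing a function of a single state is a general model of active learning. However, such a learner sees a pool state only by paying for its rollout. An unrestricted learner can first study the whole pool, for example to locate its median or to find a few states that are informative together. It is natural to ask: *if an unrestricted learner can label the pool with $k$ rollouts, how many does the best acquisition function need?*

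We answer this question when the true set belongs to a known, arbitrary family. Our contributions are:

- We construct a randomized acquisition rule that labels a pool of $n$ states with $\exp(O(\sqrt{\ln n\ln k}))$ rollouts. The bound does not depend on the size or geometry of the family.
- We prove a matching lower bound, up to the constant in the exponent, against all acquisition rules.
- We show that the cost is polynomial in $k$ and $\ln n$ if the VC dimension is fixed, or if the rule may score batches. Batch rules keep the generalization bound, so the superpolynomial loss comes from scoring states one at a time.

Section II reviews earlier work and Section III defines the problem. Section IV gives the upper bound, Section V gives the lower bound and the two ways around it, and Section VI concludes. Full proofs are in the Appendix.

## II. RELATED WORK

### A. Calibration and Compression

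Lin and Bansal [4], [5] calibrate learned reachable sets from independent rollouts. Pick-to-Learn [2] bounds the risk of a hypothesis by the number of samples picked, using the theory of preferent compression [3], [6]. The method of [1] replaces the true error in the picking step by a conformally calibrated score. We keep its selection mechanism and study how small the picked set can be made. In our setting, knowledge of the family takes the place of the calibration set.

### B. Label Complexity of Active Learning

When the pool is visible, the optimal number of labels is governed by specifying sets [7]. Greedy splitting [8], [9] is an acquisition rule provided that its prior is chosen without seeing the pool. It then uses $O(k\ln|\mathcal H|)$ labels for a finite family $\mathcal H$, and has a margin-dependent bound for halfspaces [10]. Disagreement-based sampling [11] is also an acquisition rule, but its worst-case cost is governed by the star number [12], which is often infinite. Sabato and Hess [13] call acquisition rules *utility-based* and study their emulation on streams. Wu [14] studies the complementary restriction in transductive learning, where the points are known and the family is reached through an oracle. To our knowledge, neither a sublinear upper bound valid for all families nor a superpolynomial lower bound against all randomized scores was known.

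Our proofs borrow several tools. The upper bounds use conditional sampling [15], Clarkson's reweighting [16], and halving [17]. Voting by shattered sets comes from [18], [19], [20], and trading mistakes for abstentions appears in [19]. The lower bound uses secret sharing by lines [21] and a one-stage-per-round argument in the style of [22].

## III. PROBLEM DEFINITION

Let $\mathcal X$ be a countable state space, such as the states with rational coordinates. A rollout of the policy $\pi$ from $x$ gives the label $h^*(x)=\mathbf 1\{V_\pi(x,T)>0\}$, which records membership in the reach-avoid set. We assume that $h^*$ belongs to a known family $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. Every family arises in this way, since a one-step system can send $x$ to the target or to failure according to $h^*(x)$. We count rollouts and do not restrict computation.

A *pool* is a finite set $D\subseteq\mathcal X$. Let $\mathrm{OPT}(D)$ be the least depth of a decision tree that queries labels in $D$ and determines the restriction $h|_D$ for every $h\in\mathcal H$. The tree may depend on $D$. We fix integers $n\ge2$ and $\log_2n\le k\le n$, and call $D$ *admissible* if
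$$|D|\le n\qquad\text{and}\qquad \mathrm{OPT}(D)\le k .$$
The family then has at most $2^k$ distinct restrictions to $D$.

An *acquisition rule* is an algorithm of the following form. It may depend on $\mathcal H$, $n$, $k$, and a random seed. The threshold $\omega\in(0,1]$ is fixed, and ties are broken by a fixed enumeration.

> **Algorithm 1: Acquisition rule.** Start with an empty list $Q$ and repeat:
> 1. From the seed and $Q$, form a score $\hat e_Q:\mathcal X\to\mathbb R$ and a hypothesis $h_Q$.
> 2. If no state in $D\setminus Q$ has score at least $\omega$, return $h_Q$ and $Q$.
> 3. Roll out the maximizer of $\hat e_Q$ over $D\setminus Q$ and append it, with its label, to $Q$.

For a fixed calibration set, Approximate Pick-to-Learn has this form.

A state is *undetermined* by $Q$ if two members of $\mathcal H$ agree with all labels in $Q$ but differ at that state. A rule is *sound* if, for every seed, finite pool, and $h^*\in\mathcal H$, it returns a member of $\mathcal H$ consistent with $Q$ and leaves no pool state undetermined. We seek sound rules for which $|Q|$ is small on every admissible pool.

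## IV. PICK-TO-LEARN WITH LAYERED PREDICTORS

Section IV-A shows that sound rules have a generalization bound. Section IV-B builds three operations out of scores, and Section IV-C combines them.

### A. The Generalization Bound

For $q<n$, let $\epsilon(q,\delta)$ be the solution in $(0,1)$ of
$$\frac{\delta}{n}\sum_{m=q}^{n-1}\frac{\binom mq}{\binom nq}(1-\epsilon)^{-(n-m)}=1,$$
and let $\epsilon(n,\delta)=1$. This quantity is $O((q+1+\ln(1/\delta))/n)$ [3].

**Proposition 1.** *Let $D$ consist of the distinct states among $n$ IID draws from any distribution $P$. For every sound rule and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$P\big(h_Q(x)\ne h^*(x)\big)\le P(x\text{ is undetermined by }Q)\le\epsilon(|Q|,\delta).$$

Thus $|Q|$ controls both the number of rollouts and the strength of the guarantee.

### B. Operations Available to a Score

In all of our rules, $h_Q$ is a fixed member of $\mathcal H$ consistent with $Q$.

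**Draw.** Given weights $\nu:\mathcal X\to[0,\infty)$, use the score $1+\nu(x)/E(x)$, where the $E(x)$ are fresh independent unit exponentials from the seed. The maximizer over all of $D$ equals $x$ with probability $\nu(x)/\nu(D)$. It is either the new pick or a state already in $Q$, so the rule can identify it. One round therefore gives a labeled sample from the weighted pool, or reveals that $\nu(D)=0$.

**Check.** Use the score $\mathbf 1\{x\text{ is undetermined by }Q\}$. Either the rule halts, or it obtains $g,g'\in\mathcal H$ that agree with all earlier labels and differ at the new pick.

Both scores dominate the error $\mathbf 1\{h_Q(x)\neq h^*(x)\}$ everywhere, and any rule built from them is sound.

**Falsify.** Given a predictor $f:\mathcal X\to\{0,1\}$, set $\nu\equiv1$ and repeat:

1. Make $24k^2$ draws from $\nu$. If $f$ mislabels one of them, return it as a *counterexample*.
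2. Check. If the rule does not halt, double $\nu$ on $\{g\ne f\}\cup\{g'\ne f\}$.

Lemma 1 in the Appendix shows that this ends within $50k^4$ rounds with high probability. It remains to supply predictors that admit few counterexamples in total. Halving the $2^k$ labelings of $D$ would do so, but the rule cannot list these labelings without seeing $D$.

### C. The Layered Rule

For $\mathcal V\subseteq\mathcal H$, write $\mathcal V_{x,y}=\{h\in\mathcal V:h(x)=y\}$. A *layer* on a set $A\subseteq\mathcal X$, with parameter $\eta\in(0,1]$, is a predictor that may abstain. If $D\cap A$ is empty, which one draw reveals, the layer always predicts $0$. Otherwise it is built as follows.

Draw $2k$ blocks, each containing $\lceil 8k^3/\eta\rceil$ uniform samples from $D\cap A$. Let $S_j$ be the union of the first $j$ blocks, and let $\Pi_j(\mathcal V)$ count the distinct restrictions of $\mathcal V$ to $S_j$. The layer maintains the set $\mathcal V$ of hypotheses consistent with the counterexamples reported to it. It ignores all other labels.

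Since $\Pi_0(\mathcal V)=1$ and $\Pi_{2k}(\mathcal V)\le2^k<(3/2)^{2k}$, there is a least $j<2k$ such that
$$\Pi_{j+1}(\mathcal V)\le\tfrac32\,\Pi_j(\mathcal V).\tag{1}$$
With this $j$, the layer abstains at $x$ if
$$\min_{y\in\{0,1\}}\Pi_j(\mathcal V_{x,y})>\tfrac34\,\Pi_j(\mathcal V).\tag{2}$$
Otherwise it predicts a label $y$ that maximizes $\Pi_j(\mathcal V_{x,y})$.

> **Algorithm 2: Layered rule.** Set $L=\big\lceil\sqrt{\ln n/\ln(5k^2)}\,\big\rceil$ and $\eta=n^{-1/L}/2$.
> 1. Build layers $1,\dots,L$ in order. Layer $i$ is built on $A_i$, where $A_1=\mathcal X$ and $A_{i+1}$ is the part of $A_i$ on which layer $i$ currently abstains.
> 2. Let $f(x)$ be the prediction of the first layer that does not abstain at $x$, or $0$ if all abstain. Run Falsify on $f$.
> 3. Report the counterexample to the layer that predicted it. Rebuild all later layers from fresh draws and go to Step 2.

**Theorem 1.** *Algorithm 2 is a sound acquisition rule. For every family $\mathcal H$, admissible pool, and $h^*\in\mathcal H$,*
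$$\mathbb E|Q|\le430\,k^7\exp\!\Big(2\sqrt{\ln n\,\ln(5k^2)}\Big)+3 .$$
*For $k\ge2$, this is $\exp(O(\sqrt{\ln n\ln k}))$.*

*Proof sketch.* A layer makes fewer than $5k^2$ mistakes and passes at most an $\eta$ fraction of its pool states to the next layer. Hence $L$ layers cover the pool. Their mistake counts increase lexicographically, so Falsify is called at most $(5k^2)^L$ times. The choice of $L$ balances this number against the cost of building a layer. ∎

**Remark 1.** Randomization is necessary. Take thresholds on $I_1=\{1,\dots,2^n\}$, for which $\mathrm{OPT}(D)\le\lceil\log_2(n+1)\rceil$, and a deterministic sound rule. Let $x_j$ be its top-scoring state of $I_j$ in round $j$, and let $I_{j+1}$ be the longer side of $I_j\setminus\{x_j\}$. Label $x_j$ so that $I_{j+1}$ stays undetermined. On the pool $\{x_1,\dots,x_n\}$, the rule rolls out all $n$ states.

## V. THE LIMITS OF ACQUISITION RULES

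### A. A Matching Lower Bound

**Theorem 2.** *For all sufficiently large $n$ and all $(\ln n)^2\le k\le n$, there is a finite family $\mathcal H$ with the following property. For every acquisition rule, sound or not, there are $h^*\in\mathcal H$ and an admissible pool $D$ with $|D|\le\sqrt n$ such that, with probability at least $0.98$, either $h_Q$ mislabels a state of $D$ or*
$$|Q|\ge\exp\!\Big(\tfrac1{60}\sqrt{\ln n\,\ln k}\Big).$$

*Proof sketch.* We arrange the pool in stages and hide the informative states of each stage among decoys. Informative states lie on secret lines. Until a line is disclosed, a single point on it has the same distribution as a decoy, so a score advances by at most one stage per round. A learner who sees the pool can instead binary-search the stages. The lines are nested in a tree, which lets this learner dismiss all remaining decoys with few further labels. ∎

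For $k=\lceil(\ln n)^2\rceil$, a pool that can be labeled with $k$ rollouts may thus cost any given acquisition rule more than $\exp(k^{1/4})$. We now give the construction.

**The tree.** Fix integers $R\ge2$ and $\ell\ge1$. Number the nodes of the complete $R$-ary tree of depth $\ell$ as $0,1,\dots,N$ in depth-first preorder, so that $R^\ell\le N<2R^\ell$. Write $\mathrm{par}(w)$ for the parent of $w$. The *path* of a node runs from the root to that node and includes both. For $1\le i\le N$, define the *frontier*
$$\mathrm{Fr}(i)=\{w:\mathrm{par}(w)<i\le w\}.$$
Its members are children of proper ancestors of $i$, so $|\mathrm{Fr}(i)|\le R\ell$. The path of each node $v\ge i$ contains exactly one of them.

**Keys and lines.** Let $\mathbb F$ be the field with $2^b$ elements, where $b=R\ell+3\lceil\log_2n\rceil+9$. For $w\ge1$, set $m_w=1+\sum_{\mathrm{par}(w)<u<w}m_u$. A *key* is a tuple $\theta=(\theta_1,\dots,\theta_N)$ with $\theta_w\in\mathbb F^{m_w}$.

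Let $\sigma_w(\theta)\in\mathbb F^{m_w}$ be the concatenation of the $\theta_u$ with $\mathrm{par}(w)<u<w$, followed by a zero. The *line* of $\theta$ at $w$ is the map
$$\xi\mapsto\xi\,\sigma_w(\theta)+\theta_w,\qquad \xi\in\mathbb F.$$
It depends only on $\theta_1,\dots,\theta_w$.

**States.** Put $B=R\ell(2b+1)$. A state consists of:

- a *stage* $v\in\{0,\dots,N-1\}$ and a *position* $\tau\in\{1,\dots,B+2\}$;
- an *abscissa* $\xi\in\mathbb F$;
- a *tag* $y_w\in\mathbb F^{m_w}$ for each non-root node $w$ on the path of $v$;
- a *clue* $c\in\mathbb F^{m_{v+1}}$.

States with $\tau\le2$ are *markers*. A key *accepts* a state if every tag $y_w$ equals the value at $\xi$ of the key's line at $w$.

**The family.** For $c\in\mathbb F^{m_i}$, define a message $\mathrm{msg}(\theta,i,c)\in\{0,1\}^B$. It is zero if $\theta_i=c$. Otherwise, let $j_i$ be the first coordinate in which $\theta_i$ and $c$ differ. For $w\in\mathrm{Fr}(i)\setminus\{i\}$, the vector $\theta_i$ is a block of $\sigma_w(\theta)$. Let $j_w$ be the location of its entry $j_i$ within $\sigma_w(\theta)$.

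The message encodes $j_i$ and, for each $w\in\mathrm{Fr}(i)$, the slope and intercept of coordinate $j_w$ of the line at $w$. It fits in $B$ bits by (3) in the Appendix.

Set $h_\theta(x)=0$ if $\theta$ does not accept $x$. Otherwise, let $h_\theta(x)$ be bit $\tau$ of the string $(1,1,\mathrm{msg}(\theta,v+1,c))$. The family $\mathcal H$ consists of all the $h_\theta$.

**The random pool.** Draw a uniform key $\theta^*$, set $h^*=h_{\theta^*}$, and let $M=200N^3$. For each stage $v$, position $\tau$, and node $a$ on the path of $v$, generate a group $G(v,\tau,a)$ of $M^{\mathrm{depth}(v)-\mathrm{depth}(a)}$ states, said to be *anchored* at $a$.

Given $\theta^*$, all states are independent. Each has a uniform abscissa. Its tags on the path of $a$ lie on the lines of $\theta^*$, and its other tags, called *free*, are independent and uniform. If $a=v$, the group is a single *genuine* state with clue $\theta^*_{v+1}$. Otherwise its members are *decoys*, with independent uniform clues. The pool $D$ is the union of these groups.

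**Remark 2.** Theorem 2 extends to IID pools. If $P$ is uniform on the hard pool, then $n$ draws recover that pool with probability at least $1-\sqrt n\,e^{-\sqrt n}$, and one mislabeled state gives risk at least $n^{-1/2}$. The rule is not told $P$. The theorem therefore concerns the distribution-free setting of Pick-to-Learn and makes no claim about the uniformly sampled drone experiments in [1].

### B. Fixed Dimension and Batch Scores

A set $\mathcal V\subseteq\mathcal H$ *shatters* $S$ if it realizes all $2^{|S|}$ labelings of $S$. Let $d$ be the largest size of a subset of $D$ shattered by $\mathcal H$. For admissible pools, $d\le k$.

A *batch rule* may insert finitely many batch rounds before each ordinary round. In a batch round, it uses its seed and history to score all sets of at most $k$ states. It receives the highest-scoring subset of $D$, rolls out those members that are not yet in $Q$, and adds them to $Q$. Proposition 1 holds for batch rules as well.

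**Theorem 3.** *For every family $\mathcal H$, there are:*

*(a) a sound acquisition rule with $\mathbb E|Q|=O\big(k^4(2+\ln n)^d\big)$;*

*(b) a sound batch rule with $\mathbb E|Q|=O\big(k^4(1+d\ln n)\big)=O(k^6)$.*

*Both bounds hold, with absolute constants, for every admissible pool and $h^*\in\mathcal H$.*

*Proof sketch.* We sample shattered subsets of the pool and predict the label under which more of them stay shattered. A counterexample then destroys a constant fraction of the sampling distribution. Batch scores can sample shattered sets uniformly. With ordinary scores we grow them one state at a time, at the cost of a harmonic sum per state. ∎

Table I summarizes the results.

**TABLE I.** Worst-case expected rollouts of the best sound rule, for large $n$ and $(\ln n)^2\le k\le n$.

| Access to the pool | Rollouts |
|---|---|
| Unrestricted | $k$ |
| Deterministic scores on states | $n$ |
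| Randomized scores on states | $\exp(\Theta(\sqrt{\ln n\ln k}))$ |
| Randomized scores on states, VC dimension $d$ | $O(k^4(2+\ln n)^d)$ |
| Randomized scores on batches | $O(k^6)$ |

## VI. CONCLUSIONS

We determined, up to the constant in the exponent, the worst-case cost of selecting rollouts by an acquisition function. We also showed that batch scores reduce this cost to a polynomial while preserving the compression guarantee.

The results are information-theoretic. They assume exact labels and a known family, the rules may be expensive to compute, and the separation appears only for very large pools. The leading constant in the exponent, and the cost when the family is misspecified, remain open.

## APPENDIX

We state four lemmas, prove them, and then prove the results of the main text.

The upper bounds use three kinds of sampling *experiment*: an iteration of Falsify, the building of a layer, and a vote in Theorem 3. Each will be shown to fail with conditional probability at most $n^{-2}$. If a step is ever undefined, because an experiment failed or the pool is inadmissible, the rule only checks from then on. Soundness is therefore unconditional.

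Each Falsify iteration or layer build picks a new state or halts the rule, and each completed vote is followed by Falsify. Hence at most $2n+2$ experiments begin. Since $|Q|\le n$, failures contribute at most $n(2n+2)n^{-2}\le3$ to $\mathbb E|Q|$. Exhausting the pool only shortens a run.

### A. Theoretical Statements

**Lemma 1.** *On an admissible pool, if no experiment fails, Falsify returns a counterexample or halts the rule within $50k^4$ rounds.*

**Lemma 2.** *On an admissible pool, a layer on $A$ takes at most $18k^4/\eta$ rounds to build and receives fewer than $5k^2$ counterexamples. Unless its experiment fails, at all times it abstains on at most $\eta|D\cap A|$ states of $D\cap A$.*

**Lemma 3.** *Suppose that the construction of Section V-A generates at most $n$ states. There is an event $\mathcal G$ of probability at least $0.99$ on which these states are distinct, the pool states with label $1$ are exactly the genuine markers, and*
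$$\mathrm{OPT}(D)\le2\lceil\log_2N\rceil+B+2R\ell .$$

**Lemma 4.** *Run a deterministic acquisition rule, with halting disabled, on the random pool. Give label $1$ to genuine markers and $0$ to all other states. With probability at least $0.99$, for every $r\le N-1$, the state picked in round $r$ is anchored at a node smaller than $r$.*

In Lemma 4, generated states that happen to coincide are kept as separate copies and ordered by IID continuous priorities. Scores are extended arbitrarily to lists on which they are undefined. Neither convention matters on $\mathcal G$.

### B. Proof of Lemma 1

An iteration succeeds if every $g\in\mathcal H$ with
$$\nu(\{x\in D:g(x)\ne f(x)\})>\nu(D)/(8k)$$
disagrees with $f$ on one of the draws. There are at most $2^k$ restrictions $g|_D$, so the failure probability is at most $2^ke^{-3k}\le4^{-k}\le n^{-2}$.

Follow an optimal decision tree for $D$, answering according to $f$, and let $S$ be the set of states queried. Then $|S|\le k$, and all members of $\mathcal H$ that agree with $f$ on $S$ have the same restriction to $D$. The rule does not need to know $S$.

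Consider an iteration that doubles weights. Its hypotheses $g$ and $g'$ agree with the true labels of the draws, and hence with $f$ on the draws. So $\nu(D)$ grows by a factor of at most $1+1/(4k)$. They also differ on $D$, so one of them disagrees with $f$ on $S$. Thus some state of $S$ has its weight doubled.

After $J$ such iterations,
$$2^{J/k}\le\nu(D)\le n\,e^{J/(4k)}\le2^{\,k+0.37J/k},$$
which gives $J<2k^2$. There are therefore at most $2k^2$ iterations, each of at most $24k^2+1$ rounds. ∎

### C. Proof of Lemma 2

The number of draws is $2k\lceil8k^3/\eta\rceil\le18k^4/\eta$.

The set $\mathcal V$ always contains $h^*$, so $\prod_{j<2k}\Pi_j(\mathcal V)$ lies between $1$ and $2^{2k^2}$. At a counterexample, (2) is false and the true label attains the minimum in it. One factor of the product therefore falls to at most $3/4$ of its value, and none increases. The number of counterexamples is at most $2k^2/\log_2(4/3)<5k^2$.

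For $W\subseteq D$ with $|W|<5k^2$, let $\mathcal V^W$ consist of the hypotheses that agree with $h^*$ on $W$. For $j<2k$, let $U(W,j)$ be the set of $x\in D\cap A$ satisfying (2) for $\mathcal V^W$ and $j$. The experiment succeeds if every $U(W,j)$ with more than $\eta|D\cap A|$ states meets block $j+1$.

The set $U(W,j)$ depends only on the first $j$ blocks, and there are at most $n^{5k^2}\le2^{5k^3}$ choices of $W$. The failure probability is therefore at most
$$2k\cdot2^{5k^3}e^{-8k^3}\le2^{-2k^3}\le n^{-2}.$$

At any time, the layer uses some $\mathcal V=\mathcal V^W$ and an index $j$ satisfying (1). For $x$ in block $j+1$, counting restrictions to $S_j\cup\{x\}$ gives
$$\Pi_j(\mathcal V_{x,0})+\Pi_j(\mathcal V_{x,1})\le\Pi_{j+1}(\mathcal V)\le\tfrac32\Pi_j(\mathcal V).$$
So (2) is false at $x$, and $U(W,j)$ misses block $j+1$. If the experiment succeeded, it follows that $|U(W,j)|\le\eta|D\cap A|$. ∎

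### D. Proof of Lemma 3

*Key length.* Let $\Lambda_s$ be the sum of $m_w$ over the proper descendants of a node of height $s$. Let $Z_i$ be the sum over its first $i$ child subtrees. Then $Z_0=0$ and $Z_i=2Z_{i-1}+1+\Lambda_{s-1}$, so $\Lambda_s=(2^R-1)(1+\Lambda_{s-1})$. Since $\Lambda_0=0$,
$$\sum_{w=1}^Nm_w=\Lambda_\ell<2^{R\ell}.\tag{3}$$

*The event.* For a node $w$ and coordinate $j$, each pool state carrying a tag $y_w$ gives a point $(\xi,y_w[j])\in\mathbb F^2$. Call the point free if the tag is free. The other points lie on coordinate $j$ of the line of $\theta^*$ at $w$, which we call the true line. Let $\mathcal G$ be the event that all abscissas are distinct and that, for every $(w,j)$:

- no free point lies on the true line;
- no three points, at least one of them free, are collinear.

By (3) and a union bound, $\mathcal G$ fails with probability at most
$$2^{-b}\big(n^2+2^{R\ell}n+2^{R\ell}n^3\big)\le3/512<0.01 .$$
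Assume $\mathcal G$. Every decoy has a free tag, so $\theta^*$ rejects it. Every genuine state is accepted and has message zero. This proves the claim about labels.

*The decision tree.* The tree is designed for this particular pool, so it may use $\theta^*$. It must determine $h_\theta|_D$ for an arbitrary key $\theta$. Let $i$ be the least index below $N$ with $\theta_i\ne\theta_i^*$, and let $i=N$ if there is none.

At stages $v<i$, the keys $\theta$ and $\theta^*$ have the same relevant lines. Thus $\theta$ accepts exactly the genuine states of these stages. At stages $v<i-1$, their messages are zero.

Suppose $i<N$, and consider the coordinates $j_w$ used in $\mathrm{msg}(\theta,i,\theta_i^*)$. For every $w\in\mathrm{Fr}(i)$, coordinate $j_w$ of the line of $\theta$ differs from the true line. The intercept differs if $w=i$, and the slope differs otherwise. By $\mathcal G$, this line contains at most one non-free point and at most two points in total. Every state of stage $v\ge i$ carries the tag of the unique frontier node on the path of $v$. In particular, at most one of the two genuine markers of such a stage is accepted.

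It follows that both genuine markers of stage $v$ have label $1$ if and only if $v<i$. Binary search finds $i$ with $2\lceil\log_2N\rceil$ queries. Another $B$ queries, to the genuine states of stage $i-1$, reveal $\mathrm{msg}(\theta,i,\theta_i^*)$. All labels at stages below $i$ are now known.

If $i<N$, the message specifies the lines in the preceding paragraph. They leave at most $2R\ell$ pool states of stage at least $i$ that $\theta$ could accept. Query these states. All remaining labels are $0$. ∎

### E. Proof of Lemma 4

Call a state *$r$-hidden* if its anchor is at least $r$. Fix $r\le N-1$. We bound the probability that $r$ is the first round in which the conclusion fails.

*A restricted run.* Define a run of $r$ rounds in which, in round $s$, only unpicked states anchored below $s$ are available. In round $r$, also withhold the genuine states of stage $r-1$. Some state is always available, since more than $N$ decoys are anchored at the root.

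If the conclusion first fails in round $r$, the real and restricted runs agree before that round. Some $r$-hidden state then outranks every state available in round $r$ of the restricted run.

The restricted run uses only decoys anchored below $r$ and genuine states of stage at most $r-2$. Call this collection $\mathcal U$. Its members depend on the key only through $\theta_1^*,\dots,\theta_{r-1}^*$. Condition on these vectors, so that the members of $\mathcal U$ are independent.

*A single hidden state is distributed as a decoy.* Fix an $r$-hidden state $x$, with stage $v$, position $\tau$, and anchor $a$. Let $w$ be the member of $\mathrm{Fr}(r)$ on the path of $a$. Assign $x$ to the decoy group $G=G(v,\tau,\mathrm{par}(w))$, which is contained in $\mathcal U$.

The tags of $x$ down to $\mathrm{par}(w)$ are generated as in $G$. Each tag from $w$ down to $a$ has the form $\xi\sigma_u(\theta^*)+\theta_u^*$ with $u\ge r$. Here $\theta_u^*$ is uniform and independent of $\xi$, of $\mathcal U$, and of all earlier key blocks. Taken in increasing order of $u$, these tags are therefore independent and uniform. The remaining tags are free. The clue is either freshly drawn or equal to the still later block $\theta^*_{v+1}$. Hence $x$ is independent of $\mathcal U$ and has the distribution of a member of $G$.

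*Exchangeability.* Form an extended run by adding $x$ to $G$ in the restricted run, with label $0$ and the same availability as $G$. The two runs coincide until $x$ is picked. So if $x$ outranks every available state in round $r$ of the restricted run, then the extended run picks $x$.

Let $Z\le r$ count the members of $G\cup\{x\}$ picked by the extended run. These members are exchangeable, so
$$\Pr(x\text{ is picked})=\frac{\mathbb EZ}{|G|+1}\le\frac{r\Pr(Z\ge1)}{|G|+1}.$$
Given $Z\ge1$, the first such member picked belongs to $G$ with probability $|G|/(|G|+1)$. In that case the restricted run picks it too. Writing $p_G$ for the probability that the restricted run picks a member of $G$, we obtain
$$\Pr(x\text{ is picked})\le r\,p_G/|G| .$$

*Summation.* At most $|G|(M^{-1}+M^{-2}+\cdots)\le2|G|/M$ hidden states are assigned to $G$. Also $\sum_Gp_G\le r$, since the restricted run makes $r$ picks. The first failure therefore occurs in round $r$ with probability at most $2r^2/M$. Summing over $r$ gives at most $2N^3/M=0.01$. ∎

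### F. Proof of Proposition 1

We use the following result [3, Theorem 4]. Let $\kappa$ map every finite multiset to a sub-multiset, and suppose it is *preferent*: $\kappa(U)\subseteq U'\subseteq U$ implies $\kappa(U')=\kappa(U)$. If $U$ consists of $n$ IID draws from $P$, then with probability at least $1-\delta$,
$$P\big(x:\kappa(\kappa(U)\cup\{x\})\ne\kappa(U)\big)\le\epsilon(|\kappa(U)|,\delta).$$

Fix the seed and $h^*$. Let $\kappa(U)$ contain one copy of each state rolled out when the pool consists of the distinct states of $U$. If $\kappa(U)\subseteq U'\subseteq U$, every winning state or batch of the run on $U$ is present in $U'$. By induction over rounds, both runs roll out the same states. Thus $\kappa$ is preferent.

If $x$ is undetermined by $Q$, soundness prevents the run on $Q\cup\{x\}$ from ending with the picked set $Q$. So $x$ changes the compression. Finally, $h_Q$ and $h^*$ are both consistent with $Q$, so they can differ only at undetermined states. ∎

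### G. Proof of Theorem 1

The rule uses only Draw and Check, so it is sound. Put $\rho=5k^2$ and suppose that no experiment fails.

The set $A_i$ is fixed throughout the life of layer $i$, because that layer is rebuilt whenever an earlier one changes. Lemma 2 gives $|D\cap A_{L+1}|\le\eta^Ln<1$. Every pool state is therefore predicted by some layer.

The numbers of counterexamples held by the current layers form a vector in $\{0,\dots,\rho-1\}^L$. Step 3 increases one coordinate and resets only later ones, so the vector increases lexicographically. Hence there are at most $\rho^L$ calls to Falsify, each preceded by at most $L$ builds. By Lemmas 1 and 2,
$$|Q|\le\rho^L\big(50k^4+36Lk^4n^{1/L}\big)\le86\,Lk^4\rho^Ln^{1/L}.$$
Our choice of $L$ gives
$$L\le k,\qquad\rho^L\le\rho\,e^{\sqrt{\ln n\ln\rho}},\qquad n^{1/L}\le e^{\sqrt{\ln n\ln\rho}}.$$
Substituting, and adding $3$ for failures, proves the bound. The last assertion follows from $\ln k\le\sqrt{\ln n\ln k}$. ∎

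### H. Proof of Theorem 2

*Parameters.* Take
$$R=\lfloor k^{1/25}\rfloor,\qquad\ell=\Big\lfloor\tfrac15\sqrt{\ln n/\ln R}\Big\rfloor.$$
Since $k\le n$, we have $\ell\ge1$. All estimates below hold for large $n$, uniformly in $k$. In particular $R\ge1600$, so $M\le R^{4\ell}$.

We have $B=O(R^2(\ln n)^{3/2})$, which is both $O(k^{0.83})$ and $O(n^{0.09})$. The number of generated states is at most
$$2N(B+2)M^\ell\le4(B+2)R^{5\ell^2}\le4(B+2)n^{1/5}\le\sqrt n .$$
The bound in Lemma 3 is $O(B)$ and hence at most $k$. So $D$ is admissible on $\mathcal G$. Moreover, $\ln N\ge\ell\ln R\ge\frac1{10}\sqrt{\ln n\ln R}$, which gives
$$N-2\ge\exp\!\Big(\tfrac1{60}\sqrt{\ln n\ln k}\Big).$$

*Reduction to Lemma 4.* Fix the seed of the given rule, and modify the rule so that it always picks its maximizer. The first time this maximizer has score below $\omega$, the modified rule knows that the original would have halted, and it knows the output $h$. From then on it uses the score
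$$\mathbf 1\{x\text{ has stage }N-1\text{ and }h(x)=1\}.$$

Suppose that $\mathcal G$ holds and that the original rule returns, after at most $N-3$ picks, a hypothesis correct on $D$. By Lemma 3, the modified rule then picks a genuine marker of stage $N-1$ no later than round $N-1$. This state is anchored at $N-1$. By Lemma 4, the event just described has probability at most $0.01$.

Average over the seed and condition on $\mathcal G$, which has probability at least $0.99$. Some fixed pair $(D,h^*)$ in $\mathcal G$ then makes the probability of a correct output with $|Q|\le N-3$ at most $1/99<0.02$. ∎

### I. Proof of Theorem 3

Let $\mathcal V$ be the set of hypotheses consistent with all counterexamples so far. Each rule samples a subset $S\subseteq D$ shattered by $\mathcal V$.

- For (a), start from $S=\emptyset$. Repeatedly draw a uniform $x\in D\setminus S$ among those for which $\mathcal V$ shatters $S\cup\{x\}$, and add it to $S$. Stop when there is none. This takes at most $d+1$ rounds.
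- For (b), give independent uniform scores in $(0,1)$ to shattered sets and score $0$ to all others. The winner is a uniform shattered subset of $D$ and costs at most $d$ rollouts.

*The vote.* For $x\in D$, let $p_y(x)$ be the probability that $\mathcal V_{x,y}$ shatters $S$. We claim that $p_0(x)+p_1(x)\le1$.

If both $\mathcal V_{x,0}$ and $\mathcal V_{x,1}$ shatter $S$, then $x\notin S$ and $\mathcal V$ shatters $S\cup\{x\}$. In (a), this contradicts the maximality of $S$. In (b), the map $S\mapsto S\cup\{x\}$ injects the sets counted twice into those counted zero times. This proves the claim.

A vote takes $128k$ independent samples of $S$ and lets $f(x)$ be a label with the larger empirical estimate of $p_y(x)$. It succeeds if all estimates on $D$ are accurate to within $1/8$. By Hoeffding's inequality, it fails with probability at most $4ne^{-4k}\le n^{-2}$. After a successful vote, every counterexample $x$ satisfies
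$$p_{h^*(x)}(x)\le5/8.\tag{4}$$

Both rules alternate a vote with a call to Falsify. They are sound, and in the absence of failures each such pair costs $O(k^4)$ rollouts. It remains to count counterexamples in that case.

*Part (b).* The number of shattered subsets of $D$ starts at no more than $(n+1)^d$. It remains at least $1$, because the empty set is shattered. By (4), each counterexample multiplies it by at most $5/8$. There are thus $O(d\ln n)$ counterexamples.

*Part (a).* Let $\mathcal V_s$ be the value of $\mathcal V$ before counterexample $s$. A sequence $u$ of distinct pool states is *alive* at time $s$ if $\mathcal V_s$ shatters it. Its *children* are its extensions by one state. A sequence that dies never revives.

For $u$ alive, let $q_s(u)$ be the probability that the sampler for $\mathcal V_s$, started from $u$, ends at a set not shattered by $\mathcal V_{s+1}$. Otherwise put $q_s(u)=0$. Let $K_j$ be the maximum of $\sum_sq_s(u)$ over sequences of length $j$, with $K_{d+1}=0$.

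Times at which $u$ is alive without live children contribute at most $1$ to this sum, since $u$ dies at most once. At other times when $u$ is alive, $q_s(u)$ is the average of $q_s$ over its live children. List the children by decreasing lifetime. Whenever the $i$th is alive, at least $i$ are alive, so its total contribution is at most $K_{j+1}/i$. Therefore
$$K_j\le1+(1+\ln n)K_{j+1},\qquad\text{and so}\qquad K_0\le(2+\ln n)^d.$$
By (4), $q_s(\emptyset)\ge3/8$ for every $s$. There are thus at most $\frac83(2+\ln n)^d$ counterexamples.

In both parts, adding the final vote and call to Falsify, and $3$ for failures, gives the stated bound. ∎
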